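# Understanding Which Patterns Nonlinearity Selects in Wide Contrastive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear activations give the contrastive energy of a filter many local optima. Under InfoNCE all filters interact, and the optima that training selects have been identified only for special data models. We derive the training dynamics of wide one-layer networks with sign-paired ReLU or leaky ReLU units, assuming only smoothness and tail conditions on the data. There are three results. First, the nonlinearity enters the loss through an explicit potential. For isotropic noise augmentation, this potential is a multiple of the data density integrated over the activation hyperplane of a filter. Second, if the augmentation is isotropic on average, each of $K$ randomly initialized filters follows gradient descent on the potential under a shared tight-frame constraint. At fixed temperature the error is $O(\log K/\sqrt K)$. Third, augmentation reverses the potential at a sharp threshold. For sparse coding and noisy categorical data, we prove global convergence on both sides. Above the threshold, the filters recover every latent pattern in equal shares, whatever the pattern frequencies. Below it, they become maximally dense mixtures of the patterns.

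## 1 Introduction

A basic question about contrastive learning (CL) is what the filters of a nonlinear network converge to. Tian (2023) studied it for one-layer networks with unit-norm filters. Once the pairwise importance $\alpha$ of negative pairs is fixed, each filter ascends its own energy. A linear activation gives one principal direction, whereas ReLU gives many local optima, whose stability involves the data density on the hyperplane $w\cdot x=0$. That work suggests that wide networks succeed by collecting such optima. It leaves open their distribution, their basins of attraction, and the effect of augmentation.

The obstacle is that InfoNCE does not fix $\alpha$. The importance of a pair depends on all the filters, so the network shapes the landscape on which it moves. The examples of Tian (2023) are computed for uniform $\alpha$, which corresponds to the quadratic loss.

In this paper, we solve this coupled problem at large width. We show that InfoNCE quickly fixes the second moment of the filters, which is all that a linear network can see. The remaining force comes from the kink of the activation, which shortens pairs of inputs lying on opposite sides of $w^\perp$. This is costly for negative pairs and beneficial for positive pairs. The balance is an explicit function $U(w)$, and it governs both the global minimizers (Theorem 1) and the trajectory of every filter (Theorem 2).

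Without augmentation, the hyperplanes move towards *low* density, so InfoNCE performs low-density separation. With sufficiently strong noise augmentation, they move towards *high* density. For sparse data these two regimes have opposite outcomes (Theorem 3). In one example, InfoNCE without augmentation sends the filters to the global *minimizers* of the uniform-$\alpha$ energy.

**Related works.** The $\alpha$-CL framework is due to Tian (2022), and our setting follows Tian (2023). Wen & Li (2021) prove that a ReLU network learns a sparse dictionary with random masking and fails without it. Liao et al. (2026) analyze imbalanced feature frequencies. These dynamical results are high-dimensional and assume a specific generative model. Ours keep the dimension fixed and assume none. Torralba & Weiss (2026) compute optimal filters for stationary signals under a Gaussian surrogate of InfoNCE.

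Several ingredients have precedents. The entropy interpretation of InfoNCE is from Wang & Isola (2020), and our leading term is an infomax log-determinant (Bell & Sejnowski, 1995). Our subject is the next term. The density on a hyperplane is the clustering criterion of Ben-David et al. (2009) and Pavlidis et al. (2016), and Narayanan et al. (2006) obtain such integrals as limits of graph cuts. Coupling to independent particles is standard in mean-field theory (Mei et al., 2018). Here the Lipschitz constant of the dynamics diverges with the width, so the usual estimate is insufficient. Convexity in squared coordinates is used by Eskenazis et al. (2018) and Belkin et al. (2018). Logarithmic Lyapunov functions and volume arguments are classical for replicator equations (Hofbauer & Sigmund, 1998).

## 2 Problem Setup

**Notation.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge4$, and let $\sigma$ be its uniform probability measure. Write $P_w=I-ww^\top$ and $(t)_-=\max(-t,0)$. Gradients of functions on $\mathbb S$ are spherical gradients, and $|\cdot|$ is the Euclidean or Frobenius norm.

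**Assumption 1 (Homogeneous activation).** $h(t)=at$ for $t\ge0$ and $h(t)=bt$ for $t<0$, where $a^2+b^2=1$ and $\gamma:=(a-b)^2\in(0,2)$.

Up to scale, this covers every activation with $h(t)=h'(t)t$ other than $t$ and $|t|$. ReLU has $\gamma=1$.

**Assumption 2 (Data).** The data have a positive $C^2$ density $p$ with $p(x)\le Ce^{-c|x|^2}$ and $|\nabla^jp(x)|\le C(1+|x|)^jp(x)$ for $j=1,2$.

This holds for every Gaussian mixture with bounded means and with covariances in a compact set of positive definite matrices. In particular, it holds for any bounded distribution plus Gaussian noise.

The network has filters $W=(w_1,\dots,w_K)\in\mathbb S^K$, each used with both signs (Shang et al., 2016):
$$f(x)=\big(h(w_k\cdot x),\,h(-w_k\cdot x)\big)_{k\le K}.$$
We also treat the *plain network* $(h(w_k\cdot x))_{k\le 2K}$ when the data are symmetric. For a temperature $\tau$, define
$$\varepsilon=\sqrt{d\tau/K},\qquad \mu_W=\frac1K\sum_k\delta_{w_k},\qquad \Sigma_\mu=d\int ww^\top d\mu .$$
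We abbreviate $\Sigma=\Sigma_{\mu_W}$, which has trace $d$. Throughout, $\tau\ge\tau_0>0$ and $\varepsilon$ is small. The main case is fixed $\tau$ and large $K$.

**Assumption 3 (Augmentation).** The positive view of $x$ is $x'=x+\varepsilon\delta$ with $\delta=Ax+\xi$. The pair $(A,\xi)$ is independent of $x$, the random matrix $A$ is bounded, and $\xi$ has finite moments of all orders.

This includes no augmentation, additive noise, and infinitesimal rotations or rescalings. Put $B=\mathbb E\,\delta\delta^\top$. Constants $C,c$ may depend on $d$, $\tau_0$ and the objects in Assumptions 1–3, but not on $K$ or $\varepsilon$.

With $x,y\sim p$ independent, the large-batch InfoNCE loss, up to normalization, is
$$\mathcal L(W)=\mathbb E\frac{|f(x)-f(x')|^2}{2\tau}+\mathbb E_x\log\mathbb E_y\exp\Big(-\frac{|f(x)-f(y)|^2}{2\tau}\Big).$$
Training is the gradient flow
$$\dot w_k=-\frac{K}{\gamma d\varepsilon}\,P_{w_k}\nabla_{w_k}\mathcal L .\tag{1}$$
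The prefactor only sets the unit of time. The loss is $C^1$ (Appendix A), so solutions exist for all time. Our statements apply to every solution.

The following identity isolates the nonlinearity. Let
$$\chi(r,m)=\big(r(r+m)\big)_-,\qquad \chi_w(x,z)=\chi(w\cdot x/\varepsilon,\ w\cdot z).$$
The function $\chi_w(x,z)$ vanishes unless $w^\perp$ separates $x$ from $x+\varepsilon z$.

**Lemma 1 (Linear part minus a cut).** For all $x$ and $z$,
$$\frac{|f(x)-f(x+\varepsilon z)|^2}{2\tau}=\frac12z^\top\Sigma z-\kappa(x,z),\qquad \kappa:=\gamma d\int\chi_w\,d\mu_W(w),$$
and $0\le\kappa\le\frac\gamma4z^\top\Sigma z$.

For a linear activation $\kappa=0$, and the loss depends on the filters only through $\Sigma$.

## 3 Landscape of wide networks

Let $\Sigma_*=(B+\lambda I)^{-1}$, where $\lambda$ is the unique number for which this matrix is positive definite with trace $d$. If $B$ is a multiple of $I$, then $\Sigma_*=I$.

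**Definition 1 (Hyperplane potential).** With $\zeta\sim\mathcal N(0,\Sigma_*^{-1})$, let
$$U(w)=\frac16\int_{w^\perp}p(x)\Big(\mathbb E|w\cdot\zeta|^3-\mathbb E\big[|w\cdot\delta|^3\,\big|\,x\big]\Big)dx .$$
A probability measure $\mu$ on $\mathbb S$ is *balanced* if $\Sigma_\mu=\Sigma_*$. An *optimal frame* minimizes $\int U\,d\mu$ among balanced measures. We denote the minimum by $U_*$.

The potential is even and $C^2$ (Lemma 3). For noise augmentation $\delta\sim\mathcal N(0,s^2I)$ with $s\ge0$, it becomes
$$U(w)=c_0(1-s^3)\,\rho(w),\qquad \rho(w):=\int_{w^\perp}p,\qquad c_0=\tfrac13\sqrt{2/\pi}.\tag{2}$$
Here $\rho(w)$ is the density of $w\cdot x$ at zero.

Put $F(\Sigma)=\frac12(\operatorname{tr}\Sigma B-\log\det\Sigma)$ and $\mathcal L_0=\frac d2\log(2\pi\varepsilon^2)+\mathbb E\log p(x)+F(\Sigma_*)$.

**Theorem 1 (Global minimizers).**

(a) Every $W$ satisfies
$$\mathcal L(W)\ge\mathcal L_0+c|\Sigma-\Sigma_*|^2+\gamma d\varepsilon\int U\,d\mu_W-C\varepsilon^2 .$$

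(b) As $\varepsilon\to0$, $\min\mathcal L=\mathcal L_0+\gamma d\varepsilon\,(U_*+o(1))$. If $\mathcal L(W)\le\min\mathcal L+o(\varepsilon)$, every weak limit of $\mu_W$ is an optimal frame.

(c) There is a symmetric matrix $Q_*$ with $U(w)\ge w^\top Q_*w$ on $\mathbb S$, such that the optimal frames are exactly the balanced measures supported where equality holds.

If $(x,\delta)$ and $(-x,-\delta)$ have the same law, all of this holds for the plain network too.

See Appendix C for the proof. Thus the optimal patterns are the points where a quadratic form touches $U$ from below. They do not depend on $\gamma$, so a slightly nonlinear activation selects the same patterns as ReLU.

## 4 Training dynamics

In this section $B$ is a multiple of $I$, possibly zero. Balanced measures are then the tight frames $\Sigma_\mu=I$. The initial filters are independent and uniform on $\mathbb S$.

### 4.1 The limiting flow

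**Lemma 2 (Constrained descent).** There are unique maps $X_t:\mathbb S\to\mathbb S$ and a unique continuous family of traceless symmetric matrices $Q_t$, for $t\ge0$, such that
$$\dot X_t=-\nabla U(X_t)+P_{X_t}Q_tX_t,\qquad X_0=\mathrm{id},\tag{3}$$
and $\mu_t:=(X_t)_\#\sigma$ is balanced for all $t$. Moreover,
$$\frac{d}{dt}\int U\,d\mu_t=-\int|\dot X_t|^2d\sigma .$$

The Lagrange multiplier $Q_t$ is the only remaining interaction between filters. Our main result is that InfoNCE training follows (3).

**Theorem 2 (Dynamics at finite width).** For every $T>0$ there are $C_T,\varepsilon_T>0$ such that, for $\varepsilon\le\varepsilon_T$, the following hold with probability at least $1-1/K$.

(a) For all $t\le T$ and all $k$,
$$|w_k(t)-X_t(w_k(0))|\le C_T\,\varepsilon\log(1/\varepsilon).$$

(b) For all $t\ge T$,
$$\int U\,d\mu_{W(t)}\le\int U\,d\mu_T+C_T\sqrt\varepsilon,\qquad |\Sigma(t)-I|\le C_T\sqrt\varepsilon .$$

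See Appendix D for the proof. Two forces in (1) are of order $1/\varepsilon$. The first restores $\Sigma=I$ and produces $Q_t$. The second acts between filters whose hyperplanes nearly coincide. The key estimate (Lemma 4) bounds this interaction by about $\varepsilon/\theta^2$ at angle $\theta$, which is integrable over the sphere when $d\ge4$.

For symmetric data, pairing can be dropped at the price of a larger width.

**Proposition 1 (Plain networks).** Suppose $(x,\delta)$ and $(-x,-\delta)$ have the same law. Train the plain network from $2K$ independent uniform filters by (1), with $2K$ in the prefactor. Fix $T$ and $\varepsilon\le\varepsilon_T$, and let $K\to\infty$ with $\tau=\varepsilon^2K/d$. With probability tending to one, Theorem 2(b) holds, and Theorem 2(a) holds on average over $k$.

### 4.2 Local optima and their basins

**Corollary 1 (Distribution of learned patterns).** Suppose $U$ is invariant under a group of orthogonal maps acting irreducibly on $\mathbb R^d$. Then $Q_t=0$. Suppose also that the critical points of $U$ are nondegenerate. Let $\varepsilon\to0$ and then $T\to\infty$. The fraction of filters near a local minimum of $U$ at time $T$ converges in probability to the $\sigma$-measure of its basin under $\dot w=-\nabla U(w)$. These fractions sum to one.

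*Proof.* By uniqueness in Lemma 2, $Q_t$ commutes with the group. Its eigenspaces are invariant, so it is scalar, and hence zero. The stable manifolds of the other critical points of $U$ are null sets. Now apply Theorem 2(a). ∎

### 4.3 The effect of data augmentation

Take $\delta\sim\mathcal N(0,s^2I)$. By (2), the potential changes sign at $s=1$, where the augmentation noise has variance $d\tau/K$ per coordinate. We now solve the dynamics on both sides of this threshold, without assuming that the patterns are exchangeable.

Let $u_1,\dots,u_d$ be an orthonormal basis and $n\sim\mathcal N(0,I)$. Put $q_i(w)=(u_i\cdot w)^2$, so that $q$ lies in the probability simplex.

**Noisy latent categorical model.** Let $x=u_j+\sigma_0n$, where $\sigma_0>0$ and $j=i$ with probability $\beta_i>0$. Then
$$\rho=(2\pi\sigma_0^2)^{-1/2}\sum_i\beta_ie^{-q_i/2\sigma_0^2}.$$

**Sparse coding model.** Let $x=\sum_i\sqrt{S_i}\,n_iu_i$. The random vector $S$ is independent of $n$, its entries are bounded above and away from zero, and $\mathbb E SS^\top\succ0$. Its entries may be dependent. This includes Bernoulli–Gaussian codes with additive Gaussian noise and unequal frequencies and amplitudes. Then
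$$\rho=\mathbb E\,(2\pi\,q\cdot S)^{-1/2}.$$

In both models,
$$\rho(w)=\Phi(q(w)),\quad\text{with }\Phi\in C^2\text{ and }\nabla^2\Phi\succ0\text{ near the simplex.}\tag{4}$$

**Theorem 3 (Sharp threshold and global convergence).** Assume (4) and $s\ne1$. Let
$$\mathcal P=\{\pm u_1,\dots,\pm u_d\}\ \text{ if }s>1,\qquad \mathcal P=\{(\pm u_1\pm\dots\pm u_d)/\sqrt d\}\ \text{ if }s<1 .$$
For $T\ge2$ and $\varepsilon\le\varepsilon_T$, with probability at least $1-1/K$,
$$\sup_{t\ge T}\ \frac1K\sum_k\operatorname{dist}(w_k(t),\mathcal P)^2\le\frac{C\log T}{T}+C_T\sqrt\varepsilon ,$$
where $C$ does not depend on $T$. If $s>1$, then for every $i$ and $t\ge T$, the fraction of filters closest to $\pm u_i$ differs from $1/d$ by at most the same bound.

See Appendix E for the proof. Above the threshold, a rare pattern receives asymptotically as many filters as a frequent one.

**Quadratic loss versus InfoNCE.** Take sparse coding with i.i.d. nonconstant $S_i$ of mean one, ReLU, and no augmentation. The uniform-$\alpha$ energy of Tian (2023) is proportional to
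$$\operatorname{Var}h(w\cdot x)=\tfrac12-\tfrac1{2\pi}\big(\mathbb E\sqrt{q\cdot S}\big)^2 .$$
The expectation is symmetric and strictly concave in $q$. So this energy is largest exactly at the $\pm u_i$ and smallest exactly at the dense mixtures. By Theorem 3, InfoNCE selects the latter. This contradicts no theorem of Tian (2023), but it shows that patterns computed for uniform $\alpha$ need not be those that InfoNCE learns.

**The favorable side depends on the data.** Consider the noisy latent summation model $x=\sum_iy_iu_i+\sigma_0n$, with independent uniform signs $y_i$. Jensen's inequality gives $\rho(w)\ge(2\pi\sigma_0^2)^{-1/2}e^{-1/2\sigma_0^2}$, with equality exactly at the $\pm u_i$. By Theorem 1, global minimizers recover these patterns when $s<1$. Weak augmentation favors gaps between clusters, and strong augmentation favors sparse responses.

**Scope.** The results concern one layer and the population loss, and the constants depend on $d$. Only the positive view is augmented, at the scale $\varepsilon$. For anisotropic $B$ we determine the minimizers but not the dynamics. Outside Corollary 1 and Theorem 3, we do not prove that (3) converges as $t\to\infty$.

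## Appendix A: Problem setup (Sec. 2)

**Proof of Lemma 1.** Considering equal and opposite signs of $u,v$ separately gives
$$(h(u)-h(v))^2+(h(-u)-h(-v))^2=(u-v)^2-2\gamma(uv)_- .$$
Take $u=w_k\cdot x$ and $v=w_k\cdot(x+\varepsilon z)$, sum over $k$, and use $K/\tau=d/\varepsilon^2$. The bound on $\kappa$ follows from $\chi(r,m)\le m^2/4$. ∎

We also use that $\chi$ is locally Lipschitz, vanishes for $|r|\ge|m|$, and satisfies $|\partial_r\chi|,|\partial_m\chi|\le|m|$.

**The loss is $C^1$.** Fix $K$ and $\tau$ in this paragraph, for either network. The $W$-gradient of $|f(x)-f(y)|^2$ is $O(|x|^2+|y|^2)$. It is continuous at $W$ unless $x$ or $y$ lies on some $w_k^\perp$. That event is null, also for $y=x'$, because $I+\varepsilon A$ is invertible.

By Jensen's inequality, the softmax law of $y$ given $x$ has density at most $e^{C(1+|x|^2)}$ relative to $p$. Since $p$ has Gaussian tails, a second use of Jensen's inequality bounds its second moment by $C(1+|x|^2)$. Dominated convergence gives the claim.

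## Appendix B: Main estimates

Write $\mathrm{cut}^\delta_\varepsilon(w)=\varepsilon^{-1}\mathbb E\chi_w(x,\delta)$. Write $\mathrm{cut}^\Gamma_\varepsilon$ when $\delta$ is replaced by an independent $\mathcal N(0,\Gamma)$ vector.

**Lemma 3 (Thin cuts).** The function $\mathrm{cut}^\delta_\varepsilon(w)$ extends to a $C^2$ function of $(\varepsilon,w)$ up to $\varepsilon=0$, with
$$\mathrm{cut}^\delta_0(w)=\frac16\int_{w^\perp}p(x)\,\mathbb E\big[|w\cdot\delta|^3\,\big|\,x\big]dx .$$
The same holds for $\mathrm{cut}^\Gamma_\varepsilon$, jointly in $\Gamma\succ0$. Hence, for $\Gamma$ in a compact set of positive definite matrices,
$$\|\mathrm{cut}^\Gamma_\varepsilon-\mathrm{cut}^\delta_\varepsilon-U\|_{C^1(\mathbb S)}\le C\big(\varepsilon+|\Gamma-\Sigma_*^{-1}|\big).\tag{5}$$

*Proof.* Write $x=y+\varepsilon rw$ with $y\in w^\perp$. Set $m=w\cdot(Ay+\xi)$ and $\beta=1+\varepsilon w^\top Aw>0$. Then $\chi_w(x,\delta)=(r(\beta r+m))_-$. Substituting $r=-um/\beta$ gives
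$$\mathrm{cut}^\delta_\varepsilon(w)=\mathbb E\int_{w^\perp}\int_0^1u(1-u)\,\frac{|m|^3}{\beta^2}\;p\Big(y-\frac{\varepsilon um}{\beta}w\Big)du\,dy .$$
Fix the domain by writing $(w,y)=(Ow_0,Oy_0)$ for a rotation $O$. The integrand is $C^2$ in $(\varepsilon,O)$. The argument of $p$ has norm at least $|y_0|$, so these derivatives are bounded by a polynomial in $|\xi|$ times $e^{-c|y_0|^2}$. We may therefore differentiate under the integral. For the Gaussian case take $A=0$ and $\xi=\Gamma^{1/2}n$. ∎

**Definition 2 (Spread filters).** For $\varepsilon\le\eta\le1$, a measure $\mu$ is *$(\Lambda,\eta)$-spread* if, for all $e\in\mathbb S$ and $r>0$,
$$\mu\{v:|v\cdot e|\le r\}\le\Lambda(r+\eta),\qquad \mu\{v:|P_ev|\le r\}\le\Lambda(r^3+\varepsilon\eta).$$

**Lemma 4 (Loss and force).** Suppose $\mu_W$ is $(\Lambda,\eta)$-spread and $\Sigma\succeq\Sigma_*/2$. Put $D=\Sigma-\Sigma_*$. With constants depending on $\Lambda$,
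$$\mathcal L(W)=\mathcal L_0+\gamma d\varepsilon\int U\,d\mu_W+O(\eta^2+|D|^2),\tag{6}$$
and the right side of (1) equals
$$-\nabla U(w_k)+P_{w_k}Q^Ww_k+O(\eta+|D|).\tag{7}$$
Here $Q^W$ is traceless, symmetric and independent of $k$. It differs by $O(1)$ from the traceless part of $(\Sigma^{-1}-\Sigma_*^{-1})/(\gamma\varepsilon)$.

*Proof.* **Step 1: the law of hard negatives.** Let $\varphi$ be the density of $\mathcal N(0,\Sigma^{-1})$. For $t\in[0,1]$ define
$$\ell=\log\frac{p(x+\varepsilon z)}{p(x)},\qquad H=\ell+\kappa,\qquad Z_t(x)=\int\varphi e^{tH}dz,\qquad \pi_t(z|x)=\frac{\varphi e^{tH}}{Z_t}.$$
The law $\pi=\pi_1$ is the pairwise importance of InfoNCE in the variable $z=(y-x)/\varepsilon$. By Lemma 1,
$$\mathcal L=\mathcal L_0+F(\Sigma)-F(\Sigma_*)-\mathbb E\kappa(x,\delta)+\mathbb E\log Z_1(x).\tag{8}$$

With $R=1+|x|+|z|$, Assumption 2 gives $|\ell|\le C\varepsilon R^2$ and $|\nabla_x\ell|\le C\varepsilon R^3$. Jensen's inequality and $\kappa\ge0$ give $Z_t\ge e^{-C\varepsilon(1+|x|^2)}$. Since $\gamma<2$, Lemma 1 then yields
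$$\pi_t(z|x)\le Ce^{C\varepsilon|x|^2-c|z|^2}.\tag{9}$$
Let $G$ denote any bound of the form $Ce^{-c|\cdot|^2}$ in all the variables present. For small $\varepsilon$, the product of $p(x)$, a polynomial and at most three factors of the form (9) is bounded by such a $G$.

Let $\Delta=p(\pi-\varphi)$. Differentiating $\pi_t$ in $t$ gives
$$|\Delta(x,z)|\le\int G\,\big(|H(x,z)|+|H(x,z')|\big)dz'.\tag{10}$$
Each $\chi_v$ is supported in the slab $|v\cdot x|\le\varepsilon|z|$, so $\int G\kappa\le C\varepsilon$. Consequently,
$$M:=\int zz^\top p\,\pi=\Sigma^{-1}+O(\varepsilon).\tag{11}$$
The filters with $|v\cdot x|\le\varepsilon|z|$ have mass at most $\Lambda\eta(1+|z|/|x|)$. Therefore
$$|H|+\varepsilon|\nabla_xH|\le C\eta R^4/|x|,\qquad |\Delta|\le\eta G/|x| .\tag{12}$$

**Step 2: the loss.** Taylor's formula in $t$ gives
$$\log Z_1=\int\varphi H\,dz+\int_0^1(1-t)\operatorname{Var}_{\pi_t}(H)\,dt .$$
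By (12), the last term has expectation $O(\eta^2)$. Since $\varphi$ is centered, $\mathbb E\int\varphi\ell=O(\varepsilon^2)$. Also,
$$\mathbb E\int\varphi\kappa\,dz-\mathbb E\kappa(x,\delta)=\gamma d\varepsilon\int\big(\mathrm{cut}_\varepsilon^{\Sigma^{-1}}-\mathrm{cut}_\varepsilon^\delta\big)d\mu_W .$$
Finally, $\nabla F(\Sigma_*)=-\lambda I/2$ and $\operatorname{tr}D=0$, so $F(\Sigma)-F(\Sigma_*)=O(|D|^2)$. Now (5) and (8) give (6).

**Step 3: the force.** Let $\mathrm{cut}^\pi(w)=\varepsilon^{-1}\int p\pi\chi_w$, with $\pi$ held fixed as $w$ varies. Differentiating the loss by means of Lemma 1 shows that the right side of (1) is exactly
$$\frac1{\gamma\varepsilon}P_{w_k}(M-B)w_k-\nabla\mathrm{cut}^\pi(w_k)+\nabla\mathrm{cut}^\delta_\varepsilon(w_k).$$
Let $Q^W$ be the traceless part of $(M-B)/(\gamma\varepsilon)$. It has the stated form by (11). In view of (5), it remains to prove
$$\Big|\nabla_w\ \varepsilon^{-1}\!\int\Delta\,\chi_w\Big|\le C\eta .\tag{13}$$

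Every unit tangent vector at $w$ equals $Jw$ for a skew matrix $J$ of operator norm one. Replace $w$ by $e^{tJ}w$, change variables $x\mapsto e^{tJ}x$, and differentiate at $t=0$. The directional derivative is
$$\varepsilon^{-1}\int\Big[(Jx\cdot\nabla_x\Delta)\,\chi_w+\Delta\,(Jw\cdot z)\,\partial_m\chi\Big],$$
where
$$\nabla_x\Delta=\Delta\nabla\log p+p\pi\Big(\nabla_xH(x,z)-\int\nabla_xH(x,z')\,\pi(z'|x)dz'\Big).$$
All terms are supported in $|w\cdot x|\le\varepsilon|z|$. The two terms containing $\Delta$ itself contribute $O(\eta)$ by (12), since $1/|x|$ is locally integrable on $w^\perp$. The terms containing $\nabla_x\ell$ contribute $O(\varepsilon)$.

After exchanging $z$ and $z'$ in the averaged term, what remains is $\gamma d\int\mathcal T_v\,d\mu_W(v)$, where
$$\mathcal T_v=\varepsilon^{-1}\int\Pi\,\big(Jx\cdot\nabla_x\chi_v(x,z)\big)\,\tilde\chi\ dx\,dz\,dz',$$
$$\Pi=p(x)\pi(z|x)\pi(z'|x),\qquad \tilde\chi=\chi_w(x,z)-\chi_w(x,z').$$

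**Step 4: the interaction of two filters.** We have $|\nabla_x\chi_v|\le|z|/\varepsilon$, and $\tilde\chi$ is supported in $|w\cdot x|\le\varepsilon(|z|+|z'|)$. Hence $|\mathcal T_v|\le C/\varepsilon$.

For a better bound, suppose $\theta=|P_wv|>0$, and put $e=P_wv/\theta$. Then $e\cdot v=\theta$ and $e\cdot w=0$. So $\nabla_x\chi_v=\theta^{-1}(\partial_e\chi_v)\,v$, while $\tilde\chi$ is constant in the direction $e$. Integrating by parts in $x$ along $e$ gives
$$\mathcal T_v=-\frac1{\varepsilon\theta}\int\partial_e\big(\Pi\,Jx\cdot v\big)\,\chi_v\,\tilde\chi .$$
By (12), $|\partial_e(\Pi\,Jx\cdot v)|\le(\eta/\varepsilon)G$. In the plane spanned by $v$ and $w$, the support of $\chi_v\tilde\chi$ lies in a parallelogram of area $4\varepsilon^2|z|(|z|+|z'|)/\theta$. Together with the first bound, this gives
$$|\mathcal T_v|\le C\min\big(1/\varepsilon,\ \eta/\theta^2\big).$$

Let $r_0=(\varepsilon\eta)^{1/3}$. Filters with $\theta\le r_0$ have mass at most $2\Lambda\varepsilon\eta$, so they contribute $O(\eta)$. For $r\ge r_0$ we have $\mu_W\{\theta\le r\}\le2\Lambda r^3$. Summing over dyadic shells gives $\int_{\theta>r_0}\theta^{-2}d\mu_W\le C$. This proves (13). ∎

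**Lemma 5 (Random filters are spread).** Put $\eta_0=\varepsilon\log(1/\varepsilon)$. Let $Y_1,\dots,Y_K:[0,T]\to\mathbb S$ be i.i.d. paths with a fixed Lipschitz bound, whose marginals have densities uniformly bounded with respect to $\sigma$. Fix finitely many Lipschitz functions on $\mathbb S$. There are $\Lambda,C$, independent of $K$ and $\varepsilon$, such that with probability at least $1-1/K$, for all $t\le T$:

- the empirical measure of the $Y_k(t)$ is $(\Lambda,\eta_0)$-spread;
- the empirical averages of the given functions are within $C\eta_0$ of their means.

*Proof.* For $r\le1$, the two sets in Definition 2 have probabilities at most $Cr$ and $Cr^{d-1}\le Cr^3$. Fix any power $L$. By the Chernoff bound, the empirical mass of a set is at most twice its probability plus $C_L\log K/K$, except with probability $K^{-L}$. Hoeffding's inequality similarly controls each average to within $C_L\sqrt{\log K/K}$.

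Take a union bound over a $1/K$-net of $(t,e,r)$, which has polynomial size. Enlarging $r$ by $C/K$ handles points outside the net. Finally, $K\ge d\tau_0/\varepsilon^2$ implies $\log K/K\le C\varepsilon\eta_0$. ∎

## Appendix C: Landscape (Sec. 3)

**Proof of Theorem 1.** (a) For $\zeta\sim\mathcal N(0,\Gamma)$ and a function $g$, Jensen's inequality gives
$$\log\int e^{g(z)}dz\ge\mathbb Eg(\zeta)+\tfrac12\log\det(2\pi e\Gamma).$$
Apply this to the inner expectation of the loss, with $y=x+\varepsilon z$. Using Lemma 1 and $\mathbb E\ell(x,\zeta)=O(\varepsilon^2)$, we get
$$\begin{aligned}\mathcal L\ge{}&\tfrac d2\log(2\pi e\varepsilon^2)+\mathbb E\log p+\tfrac12\log\det\Gamma+\tfrac12\operatorname{tr}\Sigma(B-\Gamma)\\&+\gamma d\varepsilon\int(\mathrm{cut}^\Gamma_\varepsilon-\mathrm{cut}^\delta_\varepsilon)\,d\mu_W-C\varepsilon^2 .\end{aligned}$$
The matrix $D=\Sigma-\Sigma_*$ is bounded, so we may take $\Gamma=\Sigma_*^{-1}-tD$ for a small constant $t>0$. Then
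$$\operatorname{tr}\Sigma(B-\Gamma)=\operatorname{tr}\Sigma_*B-d+t\operatorname{tr}\Sigma D,$$
$$\log\det\Gamma\ge-\log\det\Sigma_*-t\operatorname{tr}\Sigma_*D-Ct^2|D|^2 .$$
With (5), this gives
$$\mathcal L\ge\mathcal L_0+\tfrac t4|D|^2+\gamma d\varepsilon\int U\,d\mu_W-C\varepsilon|D|-C\varepsilon^2 .$$
Young's inequality proves (a).

(b) We first show that an optimal frame is a weak limit of balanced measures with bounded densities. Mollify it to obtain measures $\nu_n$ with $\Sigma_{\nu_n}\to\Sigma_*$. The matrices $\Sigma_\nu$ of measures with bounded density form a dense convex subset of $\{\Sigma\succeq0:\operatorname{tr}\Sigma=d\}$. They therefore include a relative neighborhood of $\Sigma_*$. Mixing $\nu_n$ with a vanishing proportion of another such measure restores balance.

Now fix a balanced $\nu$ with bounded density, and sample $K$ filters from it. Lemma 5 and (6) give
$$\min\mathcal L\le\mathcal L_0+\gamma d\varepsilon\int U\,d\nu+C_\nu\eta_0^2 .$$
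Since $\eta_0^2=o(\varepsilon)$, we obtain $\min\mathcal L\le\mathcal L_0+\gamma d\varepsilon(U_*+o(1))$. By (a), any sequence meeting this bound has $\Sigma\to\Sigma_*$ and $\limsup\int U\,d\mu_W\le U_*$. Its weak limits are thus optimal frames. Applying (a) again gives the matching lower bound.

(c) The function $V(\Sigma)=\min\{\int U\,d\mu:\Sigma_\mu=\Sigma\}$ is finite and convex on $\{\Sigma\succeq0:\operatorname{tr}\Sigma=d\}$. It has a supporting affine function at the relative interior point $\Sigma_*$. Since the trace is fixed, this function can be written as $\operatorname{tr}(Q_*\Sigma)/d$. Taking $\Sigma=d\,ww^\top$ gives $U(w)\ge w^\top Q_*w$. For balanced $\mu$ we have $\int(U-w^\top Q_*w)\,d\mu=\int U\,d\mu-U_*$, which proves (c).

For the plain network, note that (a) used Lemma 1 only in expectation over $(x,\delta)$ and $(x,\zeta)$. Under the symmetry assumption, the units $w$ and $-w$ contribute equally to these expectations. So (a) holds with $\mu_W$ the empirical measure of the $2K$ filters. The upper bound in (b) persists because paired networks are special plain networks. ∎

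## Appendix D: Training dynamics (Sec. 4.1)

For traceless symmetric $Q$, define the traceless symmetric matrices
$$\mathcal A_\mu Q=d\int\big(P_wQww^\top+ww^\top QP_w\big)d\mu,\qquad \mathcal R_\mu=d\int\big(\nabla U\,w^\top+w\,\nabla U^\top\big)d\mu .$$
Under the field $-\nabla U+P_wQw$, the matrix $\Sigma_\mu$ changes at the rate $\mathcal A_\mu Q-\mathcal R_\mu$. Also,
$$\langle Q,\mathcal A_\mu Q\rangle=2d\int|P_wQw|^2d\mu .$$
The eigenvectors of a nonzero traceless $Q$ form a null set. So $\mathcal A_\mu$ is positive definite whenever $\mu\ll\sigma$.

**Proof of Lemma 2.** The measure $\sigma$ is balanced, and balance is preserved exactly when $Q_t=\mathcal A_{\mu_t}^{-1}\mathcal R_{\mu_t}$. With this choice, (3) is a locally Lipschitz equation for $X_t$ in the uniform norm, as long as $\mathcal A_{\mu_t}$ is invertible. It has a unique maximal solution. The field is $C^1$ in $w$, so each $X_t$ is a diffeomorphism.

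To exclude blow-up, consider the entropy $\mathcal H(t)=\int\log(d\mu_t/d\sigma)\,d\mu_t$. The spherical divergence of $P_wQw$ is $-d\,w^\top Qw$, which has mean zero under every balanced measure. Hence
$$\dot{\mathcal H}=\int\operatorname{div}\nabla U\,d\mu_t\le C .$$
Measures with entropy at most $CT$ form a weakly compact set of absolutely continuous measures. The smallest eigenvalue of $\mathcal A_\mu$ is weakly continuous, so it has a positive lower bound on this set. Thus $\mathcal A_{\mu_t}^{-1}$ and $Q_t$ are bounded on bounded intervals, and the solution is global.

Finally, $\int\dot X_t\cdot Q_tX_t\,d\sigma=\langle Q_t,\dot\Sigma_{\mu_t}\rangle/(2d)=0$. This gives the dissipation identity. ∎

**Proof of Theorem 2.** Constants may now depend on $T$. On $[0,T]$, the measures $\mu_t$ have bounded densities. The operator $\mathcal A_t:=\mathcal A_{\mu_t}$ is uniformly positive definite and Lipschitz in $t$.

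Put $Y_k(t)=X_t(w_k(0))$. We work on the event of Lemma 5, applied to $U$ and to the integrands defining $\Sigma_\mu$, $\mathcal A_\mu$ and $\mathcal R_\mu$. Let
$$\omega(t)=\max_k|w_k(t)-Y_k(t)|,\qquad \eta(t)=\eta_0+\omega(t).$$
Let $t_1$ be the first time at which $\omega=\sqrt\varepsilon$, or $T$ if there is no such time before $T$.

**Step 1: the filters stay spread.** For $t\le t_1$, passing from $Y_k$ to $w_k$ enlarges $r$ by at most $\omega$ in Definition 2. Since $\omega^3\le\varepsilon\omega$, the measure $\mu_W$ is $(4\Lambda,\eta)$-spread. The differences $D=\Sigma-I$, $\mathcal A_{\mu_W}-\mathcal A_t$ and $\mathcal R_{\mu_W}-\mathcal R_{\mu_t}$ are $O(\eta)$. In particular $|D|^2=O(\varepsilon)$. Lemma 4 gives
$$\dot w_k=-\nabla U(w_k)+P_{w_k}Q^Ww_k+O(\eta),\qquad Q^W=-\frac{D}{\gamma\varepsilon}+O(1),\tag{14}$$
and therefore
$$\dot D=\mathcal A_{\mu_W}Q^W-\mathcal R_{\mu_W}+O(\eta).\tag{15}$$

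**Step 2: the second moment relaxes quickly.** By (14) and (15),
$$\frac{d}{dt}|D|^2\le-\frac c\varepsilon|D|^2+C|D| .$$
Since $|D(0)|\le C\eta_0$, we get $|D(t)|\le C\eta_0e^{-ct/\varepsilon}+C\varepsilon$. Hence
$$\sup_{t\le t_1}|D|\le C\eta_0,\qquad \int_0^{t_1}|Q^W|\,dt\le C .\tag{16}$$

**Step 3: comparison of the multipliers.** From (15) and $\mathcal R_{\mu_t}=\mathcal A_tQ_t$,
$$Q^W-Q_t=\mathcal A_t^{-1}\dot D+O\big(\eta(1+|Q^W|)\big).$$
Subtracting (3) from (14) now gives
$$\frac{d}{dt}(w_k-Y_k)=P_{Y_k}\big(\mathcal A_t^{-1}\dot D\big)Y_k+O\big(\eta(1+|Q^W|)\big).$$
The first term is a linear function of $\dot D$ whose coefficients are Lipschitz in $t$. By integration by parts and (16), its time integral is $O(\eta_0)$. Thus
$$\omega(t)\le C\eta_0+C\int_0^t(1+|Q^W|)(\eta_0+\omega)\,dt' .$$
Gronwall's inequality and (16) give $\omega\le C\eta_0$. For small $\varepsilon$ this is less than $\sqrt\varepsilon$, so $t_1=T$. This proves (a).

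**Step 4: all later times.** By (6) and (a),
$$\mathcal L(W(T))\le\mathcal L_0+\gamma d\varepsilon\int U\,d\mu_T+C\eta_0^2 .$$
The loss is nonincreasing, and Theorem 1(a) holds for every $W$, spread or not. So for all $t\ge T$,
$$c|D(t)|^2+\gamma d\varepsilon\int U\,d\mu_{W(t)}\le\gamma d\varepsilon\int U\,d\mu_T+C\eta_0^2 .$$
Since $U$ is bounded and $\eta_0^2\le C\varepsilon^{3/2}$, part (b) follows. ∎

**Proof of Proposition 1.** In a plain network with empirical measure $\mu$, a filter at $w$ has velocity
$$v[\mu](w)=-\frac1{\gamma\varepsilon^3}\nabla_w\Big\{\mathbb E\,g_w(x,\delta)-\int p\,\pi_\mu\,g_w\Big\}.$$
Here $g_w(x,z)=\big(h(w\cdot x)-h(w\cdot(x+\varepsilon z))\big)^2$, and
$$\pi_\mu(z|x)\propto p(x+\varepsilon z)\exp\Big(-d\varepsilon^{-2}\int g_v\,d\mu(v)\Big).$$

Let $\tilde w_k(t)$ be a paired network with $2K$ pairs, the same $\varepsilon$ and the same initial filters. Theorem 2 applies to it. Let $\tilde\mu_t$ be its empirical measure, and let $\bar\mu_t$ be the symmetrization of $\tilde\mu_t$ under $w\mapsto-w$. By the symmetry of the data, the $\tilde w_k$ move in the odd field $v[\bar\mu_t]$.

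Let $\mathcal W$ be the 1-Wasserstein distance. The exponents defining $\pi_\mu$ and $\pi_{\bar\mu_t}$ differ by at most $C\varepsilon^{-1}|z|(|x|+|z|)\,\mathcal W(\mu,\bar\mu_t)$. If $\mathcal W(\mu,\bar\mu_t)\le\varepsilon^2$, the bound (9) therefore persists, and
$$p\,|\pi_\mu-\pi_{\bar\mu_t}|\le C_\varepsilon\mathcal W(\mu,\bar\mu_t)\,G .$$
The losses likewise differ by at most $C_\varepsilon\mathcal W(\mu,\bar\mu_t)$.

When $w$ moves to $w'$, the activation pattern changes only on a wedge of angle $O(|w-w'|)$. This wedge has polynomially weighted mass $O(|w-w'|)$ for each of $x$, $x+\varepsilon z$ and $x'$. For $x'$, condition on $(A,\xi)$ to see this. Hence
$$|v[\mu](w)-v[\bar\mu_t](w')|\le C_\varepsilon\big(|w-w'|+\mathcal W(\mu,\bar\mu_t)\big).$$

The field $v[\bar\mu_t]$ transports both $\tilde\mu_t$ and $\bar\mu_t$. So $\mathcal W(\tilde\mu_t,\bar\mu_t)\le e^{C_\varepsilon T}\mathcal W(\tilde\mu_0,\bar\mu_0)$, which tends to zero in probability. Apply Gronwall's inequality up to the first time at which $\mathcal W(\mu_{W(t)},\bar\mu_t)=\varepsilon^2$. It shows that this time exceeds $T$ with probability tending to one, and that
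$$\sup_{t\le T}\frac1{2K}\sum_k|w_k-\tilde w_k|\to0\quad\text{in probability.}$$
This gives the averaged form of (a). The two losses at time $T$ differ by a quantity tending to zero. Step 4 above, with Theorem 1(a) for plain networks, then gives (b). ∎

## Appendix E: The effect of data augmentation (Sec. 4.3)

**Proof of Theorem 3.** We first study the flow (3). By (4), $U$ is invariant under sign changes in the basis $(u_i)$. By uniqueness, $Q_t$ is diagonal in this basis. With $\beta=4c_0(s^3-1)$, equation (3) becomes
$$\frac{d}{dt}\log q_i=g_i-q\cdot g,\qquad g=\beta\nabla\Phi(q)+a_t ,\tag{17}$$
where $a_t=2\operatorname{diag}Q_t$ is the same for all filters. Balance gives $\int q\,d\mu_t=\bar q:=(1/d,\dots,1/d)$. Below, $\asymp$ denotes equality up to positive constant factors.

**Weak augmentation ($s<1$).** Define
$$\mathrm{gap}(q)=\Phi(q)-\Phi(\bar q)-\nabla\Phi(\bar q)\cdot(q-\bar q)\asymp|q-\bar q|^2 .$$
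The function $V(t)=\int\sum_i\log q_i\,d\mu_t$ is finite at $t=0$ and never positive. By (17), $\dot V=d\int(\bar q-q)\cdot g\,d\mu_t$. Constant vectors in $g$ contribute nothing, by balance. Hence
$$\dot V=d|\beta|\int(q-\bar q)\cdot\big(\nabla\Phi(q)-\nabla\Phi(\bar q)\big)d\mu_t\ge c\int\mathrm{gap}\,d\mu_t .$$
It follows that $\int_0^\infty\!\int\mathrm{gap}\,d\mu_t\,dt\le C$.

**Strong augmentation ($s>1$).** Let $e_1,\dots,e_d$ be the vertices of the simplex, and define
$$\mathrm{gap}(q)=\sum_iq_i\Phi(e_i)-\Phi(q)\asymp\sum_iq_i|e_i-q|^2=1-|q|^2 .$$
We show that unspecialized filters make volume expand exponentially, while only a polynomial volume is available. In the coordinates $\psi_i=\log(q_i/q_d)$, $i<d$, equation (17) reads $\dot\psi_i=g_i-g_d$. We have $\partial q/\partial\psi_i=q_i(e_i-q)$ and $\sum_{i\le d}q_i(e_i-q)=0$. So the divergence of this field is
$$\beta\sum_{i\le d}q_i(e_i-e_d)^\top\nabla^2\Phi\,(e_i-q)=\beta\sum_{i\le d}q_i(e_i-q)^\top\nabla^2\Phi\,(e_i-q)\ge c\,\mathrm{gap}(q).$$

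The initial vector $\psi(0)$ has density proportional to $\prod_i\sqrt{q_i}$. It therefore has finite variance and finite differential entropy. By the change of variables formula,
$$\mathrm{Ent}(\psi(T))\ge\mathrm{Ent}(\psi(0))+c\int_0^T\!\!\int\mathrm{gap}\,d\mu_t\,dt .$$
On the other hand, $a_t$ only translates the law of $\psi$, and $\nabla\Phi$ is bounded. So each coordinate of $\psi(T)$ has variance at most $C(1+T)^2$. The Gaussian entropy bound gives $\mathrm{Ent}(\psi(T))\le C+(d-1)\log(1+T)$. Hence $\int_0^T\!\int\mathrm{gap}\,d\mu_t\,dt\le C\log T$ for $T\ge2$.

**Return to the network.** In both cases, $\mathrm{gap}(q(w))$ is a positive multiple of $U(w)$ plus a quadratic form in $w$. Quadratic forms have constant mean along (3), so $\int\mathrm{gap}\,d\mu_t$ is nonincreasing by Lemma 2. The integral bounds above then give $\int\mathrm{gap}\,d\mu_T\le C\log T/T$. By Theorem 2(b),
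$$\sup_{t\ge T}\int\mathrm{gap}\,d\mu_{W(t)}\le\frac{C\log T}{T}+C_T\sqrt\varepsilon .$$

For $s<1$,
$$\operatorname{dist}(w,\mathcal P)^2=\sum_i\big(\sqrt{q_i}-d^{-1/2}\big)^2\le d\,|q-\bar q|^2 .$$
For $s>1$,
$$\operatorname{dist}(w,\mathcal P)^2\le2\big(1-\max_jq_j\big)\le2(1-|q|^2).$$
This proves the first assertion.

For the second, the indicator that $w$ is closest to $\pm u_i$ differs from $q_i$ by at most $1-\max_jq_j$. By Theorem 2(b), $|\int q_i\,d\mu_{W(t)}-1/d|\le C_T\sqrt\varepsilon$. The claim on the fractions follows. ∎
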